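# SEPARATING VERIFIERS WITH EQUAL CONFUSION MATRICES REQUIRES NO CASE ANALYSIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reinforcement learning from verifiable rewards (RLVR) often relies on verifiers that accept some wrong answers. One would like to read off the resulting damage from a verifier's error rates. However, Steinbrecher et al. (2026) proved that two verifiers with the same initial confusion matrix can drive the same fully expressive log-linear policy to accuracy 1 and to accuracy 0. We give a simpler proof of this result at full strength. With a new choice of features, the failing run follows from one inner-product bound, the successful run needs no invariant on the share of false positives, and a single construction covers any number of completions from four upward. The argument also gives more: both limits hold from every initialization, for every step size.

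## 1 INTRODUCTION

Language models are increasingly trained by sampling answers, checking them automatically, and reinforcing the ones that pass. When the check is imperfect, this procedure can lead to *reward hacking*: the pass rate rises while true accuracy falls (Skalse et al., 2022).

A cheap way to screen for this risk is to measure the verifier's confusion matrix on the base policy. However, Steinbrecher et al. (2026, Proposition 1) show that this measurement cannot determine the outcome of training. They construct two verifiers with equal confusion matrices, one of which teaches the task perfectly while the other destroys all accuracy.

The statement is demanding because one set of features must serve every initial accuracy and Youden index in $(1/2,1)$ and every step size. The existing proof controls the successful run by an induction on the share of false positives. For the failing run, it combines an auxiliary potential, a case distinction and an odds-ratio identity. It then passes from four completions to more through a second construction and a symmetry reduction.

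We show that a different placement of the false positives makes all of these steps unnecessary. We make two contributions:

1. We give a short, self-contained proof of the full result (Appendix A). Section 5.1 compares it step by step with the existing proof.
2. We obtain both limits from *every* initialization (Proposition 1). Matching the confusion matrices is thereby separated from the dynamics, and the initial accuracy may be any number in $(0,1)$.

## 2 Related Work

**Verifier errors in RLVR.** For random errors, Rad et al. (2026) show in a bandit model that the sign of Youden's index decides whether the task is learned. For systematic errors, Egashira et al. (2026) observe that outcomes depend on the pattern of errors. Moya et al. (2026) characterize when the share of accepted errors grows under gradient flow. Their condition concerns the current policy and does not determine the limit.

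**Policy gradient with linear features.** Mei et al. (2023) and Lin et al. (2025) give conditions on the features under which policy gradient finds the best action. The latter use signs of feature inner products together with a divergent series of probabilities, as we do. Both works assume distinct rewards, whereas the question here is which of several *equally* rewarded completions wins. Shang et al. (2026) show that a negative inner product between features can keep policy gradient away from the best output. Measuring progress along a direction that aligns with every update goes back to the analysis of the perceptron (Novikoff, 1962).

**The existing proof.** The closest work is Steinbrecher et al. (2026), which contains the only earlier proof known to us. Our comparisons refer to Appendix A of its conference-submission version. We take several ingredients from it:

- the pattern of labels, the initial distribution, and the use of one parameter block per prompt;
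- the form of the update in Eq. (2), and the argument that its step weights have an infinite sum;
- a mirror pair of rejected completions, which keeps one coordinate bounded.

We prove everything we use. What is new is the position of the first verifier's false positives, and the decision to place all surplus completions among them.

## 3 Problem Setup

In this section, we fix notation, following Steinbrecher et al. (2026). Let $Q$ be a finite set of prompts and $\mathcal A$ a finite set of completions. A *log-linear* policy has fixed features $\phi(i,q)\in\mathbb R^m$ and probabilities

$$\pi_\theta(i\mid q)\propto\exp\langle\phi(i,q),\theta\rangle .$$

The policy class is *fully expressive* if every family of full-support distributions on $\mathcal A$, one per prompt, is realized by some $\theta$.

A *verifier* $r$ and an *oracle* $r^\star$ are maps $\mathcal A\times Q\to\{0,1\}$. They record which completions are accepted and which are correct. Exact policy gradient with step size $\eta>0$ is the iteration

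$$\theta_{t+1}=\theta_t+\eta\,\nabla_\theta\,\mathbb E_{q\sim\mathrm{Unif}(Q),\,i\sim\pi_\theta(\cdot\mid q)}[r(i,q)]\Big|_{\theta=\theta_t}.\tag{1}$$

Write $\pi_t:=\pi_{\theta_t}$, and let $\Delta$ denote the change from step $t$ to step $t+1$. Let $\Pr_t$ denote probability over a uniform prompt and a completion drawn from $\pi_t$. The *accuracy* is $U_t:=\Pr_t(r^\star=1)$. The *confusion matrix* $C_t(r)$ is the joint law of $(r,r^\star)$ under $\Pr_t$, and *Youden's index* is

$$J_t(r):=\Pr\nolimits_t(r=1\mid r^\star=1)-\Pr\nolimits_t(r=1\mid r^\star=0).$$

## 4 Equal confusion matrices with opposite limits

In this section, we state the result and explain the geometry behind it.

### 4.1 Separation from every initialization

**Proposition 1.** *Let $Q\neq\emptyset$ and $\mathcal A$ be finite, with $|\mathcal A|\ge4$. One can choose a fully expressive log-linear policy class, an oracle $r^\star$ and verifiers $r^{(1)},r^{(2)}$ with the following two properties.*

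*(i) For all $u\in(0,1)$ and $j\in(1/2,1)$, some initialization $\theta_0$ satisfies*

$$U_0=u,\qquad C_0(r^{(1)})=C_0(r^{(2)}),\qquad J_0(r^{(1)})=J_0(r^{(2)})=j.$$

*(ii) For every initialization $\theta_0$ and every $\eta>0$, the accuracies $U_t^{(k)}$ produced by Eq. (1) with verifier $r^{(k)}$ satisfy*

$$U_t^{(1)}\to1,\qquad U_t^{(2)}\to0.$$

Applying (ii) to the initialization from (i), with $u>1/2$, gives Proposition 1 of Steinbrecher et al. (2026). Appendix A contains the complete proof.

### 4.2 Proof intuition and choice of features

Split the completions into three distinguished ones, $a,c,d$, and the nonempty set $B$ of all others. For each prompt, we use parameters $(x,y,(w_b)_{b\in B})$ with the logits and labels in Table 1.

| completion | logit | $r^\star$ | $r^{(1)}$ | $r^{(2)}$ |
|---|---|:-:|:-:|:-:|
| $a$ | $z_a=0$ | 1 | 1 | 1 |
| $b\in B$ | $z_b=x-y+w_b$ | 0 | 1 | 0 |
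| $c$ | $z_c=3x+4y$ | 0 | 0 | 1 |
| $d$ | $z_d=3x-4y$ | 0 | 0 | 0 |

Table 1: The construction. The feature vector $\phi_i$ is the vector of coefficients of $z_i$.

Each update points from the mean rejected feature to the mean accepted feature. Under $r^{(2)}$, every rejected feature forms an obtuse angle with $\phi_c$. Penalizing any rejected completion therefore raises the logit of the false positive $c$, however rare $c$ is.

Under $r^{(1)}$, the rejected completions $c$ and $d$ are mirror images. Penalizing them lowers $x$ and keeps $y$ in a bounded interval. Every wrong completion has a positive coefficient on $x$, so all of them are pulled down, including the accepted ones in $B$. The private parameters $w_b$ supply full expressivity, but they rise at most half as fast as $x$ falls.

The term $-y$ in $z_b$ is what reconciles the two runs. It makes the angle between $\phi_b$ and $\phi_c$ obtuse, which decides the second run, and it contributes only a bounded amount to the first.

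## 5 Discussion

### 5.1 Comparison and limitations

**Steps removed.** Table 2 lists what each proof needs beyond the shared setup.

| part | Steinbrecher et al. (2026) | this paper |
|---|---|---|
| $U_t^{(1)}\to1$ | induction keeping the false-positive share below $1/3$, drift bounds, one bounded coordinate | drift bounds, one bounded coordinate |
| $U_t^{(2)}\to0$ | auxiliary potential, two cases for the limit of a parameter, odds-ratio identity | one inner-product bound |
| more than four completions | features in a zero-sum subspace, second independence check, symmetry induction, change of coordinates | no additional argument |

Table 2: Ingredients of the two proofs.

Part (ii) is false for the earlier features. There, the first verifier is also hacked whenever its false positive starts with more than $2/5$ of the accepted mass.

**Why monotonicity alone cannot suffice.** One might hope for features under which the log-odds of the false positive against $a$ never rise in the first run and never fall in the second. With one prompt, $B=\{b\}$ and the labels of Table 1, no fully expressive class achieves this for all $u,j\in(1/2,1)$.

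To see this, translate the features so that $\phi_a=0$. Expressivity then forces $\phi_b\ne0$. Start from Eq. (3) and let $j\downarrow1/2$, so that the mass of $d$ vanishes. By Eq. (2), the desired signs at the first step would require

$$\rho\|\phi_b\|^2\le\langle\phi_b,\phi_c\rangle\le\rho\|\phi_c\|^2,\qquad\rho=\frac{1-u}{1+u}.$$

The left inequality makes the inner product positive, while the right one makes it nonpositive as $u\uparrow1$. Some movement in the wrong direction must therefore be allowed. In our proof, all of it comes from the bounded coordinate $y$.

**Scope.** Like the original result, Proposition 1 concerns exact gradients, designed features and infinite training time. It does not say how often such pairs of verifiers arise for language models.

### 5.2 Conclusion

Two elementary effects suffice to separate verifiers with equal confusion matrices. Penalizing rejected completions suppresses false positives whose features resemble theirs, and it promotes false positives whose features oppose theirs. In our construction, these effects decide the outcome regardless of the initial policy.

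## AI USE STATEMENT

The construction, proof and text were produced by an AI model. The argument uses no numerical computation and has not been checked in a proof assistant.

## A Full proof of Proposition 1

*Proof of Proposition 1.* We use the same construction at every prompt, with a separate block of parameters for each. Under Eq. (1), the blocks evolve independently with step size $\eta/|Q|$. Accuracies and confusion matrices are averages over prompts. Since $\eta$ is arbitrary, it suffices to treat one prompt.

**Construction.** Write $\mathcal A=\{a,c,d\}\sqcup B$, where $B\ne\emptyset$. For $\theta=(x,y,(w_b)_{b\in B})$, define the logits $z_i=\langle\phi_i,\theta\rangle$ by

$$z_a=0,\qquad z_b=x-y+w_b\quad(b\in B),\qquad z_c=3x+4y,\qquad z_d=3x-4y.$$

The pair $(x,y)$ can give $z_c$ and $z_d$ any values, after which each $w_b$ can give $z_b$ any value. The class is therefore fully expressive. Set

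$$r^\star=\mathbf 1_{\{a\}},\qquad r^{(1)}=\mathbf 1_{\{a\}\cup B},\qquad r^{(2)}=\mathbf 1_{\{a,c\}}.$$

The accuracy is then $\pi_\theta(a)=1/(1+\sum_{i\ne a}e^{z_i})$. To prove (ii), fix any $\theta_0$ and $\eta>0$.

**Total step weight.** For either verifier $r$, let $V_t\in(0,1)$ be the probability of acceptance under $\pi_t$. Let $\phi_t^+$ and $\phi_t^-$ be the mean features conditional on acceptance and on rejection. Differentiating the softmax gives

$$\Delta\theta_t=\eta\sum_i\pi_t(i)\,(r(i)-V_t)\,\phi_i=h_t(\phi_t^+-\phi_t^-),\qquad h_t:=\eta V_t(1-V_t)\in(0,\eta/4].\tag{2}$$

We have $\sum_th_t=\infty$. Otherwise, since $\phi_t^\pm$ are bounded, $\theta_t$ would converge to a finite vector. The policy at that vector has full support, so $h_t$ would have a positive limit, contradicting $\sum_t h_t<\infty$.

**Training on $r^{(2)}$.** The inner products of $\phi_c$ with the accepted features $\phi_a,\phi_c$ are $0$ and $25$. Those with the rejected features $\phi_b,\phi_d$ are $-1$ and $-7$. By Eq. (2),

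$$\Delta z_c=h_t\langle\phi_c,\phi_t^+-\phi_t^-\rangle\ge h_t.$$

Hence $z_c\to\infty$ and $U_t^{(2)}\to0$.

**Training on $r^{(1)}$.** Let $\rho_t:=\pi_t(B)/V_t\in[0,1]$. Only $c$ and $d$ are rejected, so $\phi_t^-=(3,\,4\tanh(4y_t),\,0)$, and Eq. (2) reads

$$\Delta x_t=h_t(\rho_t-3)\le-2h_t,\qquad \Delta w_{b,t}=h_t\frac{\pi_t(b)}{V_t}\le h_t,\qquad \Delta y_t=-h_t\big(\rho_t+4\tanh(4y_t)\big).$$

The first two bounds give $x_t\to-\infty$ and $x_t+w_{b,t}\to-\infty$ for every $b\in B$.

Each step of $y_t$ has length at most $5h_t\le2\eta$. Whenever $|y_t|\ge1$, the step points toward zero, because $4\tanh4>1\ge\rho_t$. Thus $|y_{t+1}|\le\max\{|y_t|,1+2\eta\}$ for all $t$, and $y_t$ is bounded.

Every logit other than $z_a$ therefore tends to $-\infty$, so $U_t^{(1)}\to1$. This proves (ii).

**Matching the confusion matrices.** Given $u\in(0,1)$ and $j\in(1/2,1)$, choose $\theta_0$ with

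$$\pi_0(a)=u,\qquad\pi_0(B)=\pi_0(c)=(1-u)(1-j),\qquad\pi_0(d)=(1-u)(2j-1),\tag{3}$$

spreading the mass of $B$ evenly. These masses are positive and sum to one, so full expressivity provides such a $\theta_0$. Then $U_0=u$, and both verifiers have

$$(\mathrm{TP},\mathrm{FP},\mathrm{FN},\mathrm{TN})=\big(u,\ (1-u)(1-j),\ 0,\ (1-u)j\big).$$

Their common Youden index is $1-(1-j)=j$. This proves (i). $\square$

**Remark.** Although the proposition does not require it, the acceptance rate also tends to 1 in both runs. For $r^{(1)}$, this follows from $\pi_t(a)\to1$. For $r^{(2)}$, each rejected feature has a nonpositive inner product with every accepted feature and a positive one with every rejected feature. By Eq. (2), the rejected logits never increase, so $z_c\to\infty$ gives $\pi_t(c)\to1$.
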